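# A Short Convergence Proof for the Hybrid MLSCD Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the global convergence theorem of Stanimirović, Ivanov, Djordjević and Brajević for the *MLSCD* method with backtracking: the lower limit of the gradient norms is zero. The proof rests on one monotone quantity and uses no Zoutendijk condition, no lower bound for the step size and no infinite series. It applies to every continuously differentiable objective with a bounded initial level set, so the Lipschitz hypothesis of the original theorem can be deleted. The other two methods of the same authors are also considered. The *MMDL* method, as they define it, can fail on a twice continuously differentiable convex function with bounded level sets. The *H-BFGS-CG*1 method converges when the level set is convex and the Hessian is bounded and uniformly positive definite on it.

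**Keywords** Global convergence · Backtracking line search · Hybrid conjugate gradient methods · Non-Lipschitz gradient

**Mathematics Subject Classification** 90C30

## 1 Introduction

This paper concerns the convergence of hybrid conjugate gradient (*CG*) methods. The Fletcher–Reeves (*FR*) [1] and Conjugate Descent (*CD*) [2] parameters limit the growth of the search direction. The Polak–Ribière–Polyak (*PRP*) [3,4] and Liu–Storey (*LS*) [5] parameters become small after a short step. Touati-Ahmed and Storey [6] combined *PRP* with *FR*, and Yang et al. [7] combined *LS* with *CD*. Stanimirović et al. [8] used the latter parameter in a sufficient descent direction and obtained the *MLSCD* method. Their main result [8, Theorem 3.2] states that this method, with backtracking, satisfies $\liminf\|g_k\|=0$ if the level set is bounded and the gradient is Lipschitz continuous near it.

The proof in [8] follows the analysis of the modified *FR* method by Zhang et al. [9], which goes back to Zoutendijk [10] and Al-Baali [11]. It is the simplest earlier argument known to us, and its scheme remains in current use [12]. It has four stages:

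1. The Lipschitz constant gives a lower bound for the step size.
2. This bound gives the Zoutendijk condition $\sum\|g_k\|^4/\|d_k\|^2<\infty$.
3. A recursion for $\|d_k\|$ is summed to obtain a growth rate.
4. The Zoutendijk series is compared with the harmonic series.

We keep only the one-step recursion. Put $a_k=\|d_k\|/\|g_k\|^2$. The textbook argument for steepest descent shows that backtracking forces $a_k\to\infty$. If the gradients stay away from zero, however, a large $a_k$ can increase only after a long step, and the decrease of $f$ in that step pays for the increase. Hence $a_k+Kf(x_k)$ is eventually nonincreasing for some constant $K$, which is a contradiction. Both parts need only continuity of the gradient.

Sect. 2 fixes the notation and describes related work. The main theorem is proved in Sect. 3. The next two sections are complements, and the main proof does not depend on them. Sect. 4 gives a counterexample to [8, Theorem 4.1] on the *MMDL* method. Sect. 5 proves [8, Theorem 5.2] on the *H-BFGS-CG*1 method from uniform convexity alone. Sect. 6 contains the conclusions.

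## 2 Preliminaries

Let $f:\mathbb R^n\to\mathbb R$ be a continuous function to be minimized, and let $g$ denote its gradient. We consider iterations

$$x_{k+1}=x_k+t_kd_k,\qquad k=0,1,\ldots, \tag{1}$$

and write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The norm is Euclidean. As usual, we disregard stopping tolerances and suppose that $g_k\ne0$ for all $k$, since otherwise a stationary point has been found. For a descent direction $d_k$, put

$$\gamma_k=-g_k^{\mathrm T}d_k>0,\qquad a_k=\frac{\|d_k\|}{\gamma_k},\qquad \Delta_k=f(x_k)-f(x_{k+1}).$$

The step size is computed as in [8].

**Algorithm 1** Backtracking, with parameters $0<\sigma<1/2$ and $0<\rho<1$.

1. Set $t=1$.
2. While $f(x_k+td_k)>f(x_k)-\sigma t\gamma_k$, replace $t$ by $\rho t$.
3. Return $t_k=t$.

The loop ends if $f$ is differentiable at $x_k$. The accepted step satisfies $\sigma t_k\gamma_k\le\Delta_k$, that is,

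$$\sigma\|s_k\|\le a_k\Delta_k. \tag{2}$$

Let $P_k=I-g_kg_k^{\mathrm T}/\|g_k\|^2$ be the orthogonal projection onto $g_k^\perp$. The direction rule [8, (7)] can be written as

$$\mathfrak D(\beta_k,g_k,d_{k-1})=-g_k+\beta_kP_kd_{k-1}. \tag{3}$$

This rule was used with the *FR* parameter in [9], with the *PRP* parameter by Cheng [13], and with hybrid parameters by Zhang and Zhou [14].

Several ingredients below are classical. Lemma 3.1 is a form of the standard argument for the Armijo rule [15, Proposition 1.2.1]. The recursion (8), with $\theta_k$ replaced by $1$, is the one used in [8,9]. The damping effect of a short step in *PRP*-type methods was observed by Powell [16] and developed into Property (∗) by Gilbert and Nocedal [17]. Li et al. [18] dispense with Lipschitz continuity for a different *CG* method, in which the parameter is truncated to enforce an angle condition. We have not found the monotonicity argument of Sect. 3 in earlier work.

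## 3 The Mixed LS-CD Method

The *MLSCD* method consists of (1), Algorithm 1 and the directions

$$d_0=-g_0,\qquad d_{k+1}=\mathfrak D\big(\beta_{k+1}^{LSCD},g_{k+1},d_k\big),$$

where

$$\beta_{k+1}^{LSCD}=\max\left\{0,\min\left\{\frac{g_{k+1}^{\mathrm T}y_k}{\gamma_k},\frac{\|g_{k+1}\|^2}{\gamma_k}\right\}\right\}.$$

By the Cauchy–Schwarz inequality,

$$0\le\beta_{k+1}^{LSCD}\le\theta_k\frac{\|g_{k+1}\|^2}{\gamma_k},\qquad \theta_k:=\min\left\{1,\frac{\|y_k\|}{\|g_{k+1}\|}\right\}. \tag{4}$$

The two terms in (3) are orthogonal, so

$$\gamma_k=\|g_k\|^2,\qquad \|d_{k+1}\|^2\le\|g_{k+1}\|^2+\big(\beta_{k+1}^{LSCD}\big)^2\|d_k\|^2. \tag{5}$$

The first relation also shows that the *MLSCD* direction coincides with the *NH*1 direction of [14].

### 3.1 Convergence of the MLSCD Method

The following is [8, Assumption 3.1] without the Lipschitz condition.

**Assumption 3.1** *The set $S=\{x: f(x)\le f(x_0)\}$ is bounded, and $f$ is continuously differentiable in a neighborhood of $S$.*

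Then $S$ is compact and $g$ is uniformly continuous on $S$. The iterates stay in $S$, and $f(x_k)$ is decreasing and bounded below. In particular, $\Delta_k\to0$.

**Lemma 3.1** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated by (1) and Algorithm 1 with $\gamma_k\ge\|g_k\|^2$ for all $k$. Then $a_k\to\infty$.*

*Proof* Suppose that $a_k\le A$ along a subsequence, and consider only its indices. By (2), $s_k\to0$. The Cauchy–Schwarz inequality gives $\|d_k\|\ge\|g_k\|\ge1/A$, so $t_k\to0$.

Whenever $t_k<1$, the trial step $t_k/\rho$ was rejected. Thus $h(t)=f(x_k+td_k)+\sigma t\gamma_k$ satisfies $h(t_k/\rho)>h(0)$ and $h'(0)<0$, and its minimum on $[0,t_k/\rho]$ is attained at an interior point $\tau$. Since $h(\tau)<h(0)$, the point $z_k=x_k+\tau d_k$ lies in $S$. The equation $h'(\tau)=0$ reads $(g(z_k)-g_k)^{\mathrm T}d_k=(1-\sigma)\gamma_k$. Hence

$$1-\sigma\le a_k\|g(z_k)-g_k\|,\qquad \|z_k-x_k\|\le\|s_k\|/\rho. \tag{6}$$

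As $a_k\le A$ and $s_k\to0$, this contradicts the uniform continuity of $g$ on $S$. □

**Theorem 3.1** *Under Assumption 3.1, the MLSCD method with backtracking satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{7}$$

*Proof* Suppose that $\|g_k\|\ge c>0$ for all $k$. Dividing the inequality in (5) by $\|g_{k+1}\|^4$ and using (4), we obtain

$$a_{k+1}^2\le c^{-2}+\theta_k^2a_k^2. \tag{8}$$

Choose $\delta>0$ such that $\|g(x)-g(x')\|\le c/2$ whenever $x,x'\in S$ and $\|x-x'\|\le\delta$. By Lemma 3.1, $a_k\ge2/c$ for all large $k$.

If $a_{k+1}>a_k$ for such a $k$, then (8) forces $\theta_k>1/2$. Thus $\|y_k\|>c/2$, and so $\|s_k\|>\delta$. Now (8), $\theta_k\le1$ and (2) give

$$a_{k+1}-a_k\le\frac{a_{k+1}^2-a_k^2}{a_k}\le\frac1{c^2a_k}\le K\Delta_k,\qquad K:=\frac1{\sigma\delta c^2}.$$

If $a_{k+1}\le a_k$, the bound $a_{k+1}-a_k\le K\Delta_k$ is trivial. Therefore $a_k+Kf(x_k)$ is eventually nonincreasing. This is impossible, because $a_k\to\infty$ and $f(x_k)$ is bounded below. □

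Theorem 3.1 contains [8, Theorem 3.2], with the same algorithm and the same range of parameters.

## 4 The Mixed DHSDL-DLSDL Method

The *MMDL* method [8, Algorithm 3] combines two parameters adapted from [19]. It uses (1), Algorithm 1, $d_0=-g_0$ and $d_{k+1}=\mathfrak D(\beta_{k+1}^{MMDL},g_{k+1},d_k)$. For a fixed $\mu>1$,

$$\beta_{k+1}^{MMDL}=\max\left\{0,\ \min\left\{\frac{N_k}{\mu|g_{k+1}^{\mathrm T}d_k|+d_k^{\mathrm T}y_k},\frac{N_k}{\mu|g_{k+1}^{\mathrm T}d_k|+\gamma_k}\right\}-t_k\frac{g_{k+1}^{\mathrm T}s_k}{d_k^{\mathrm T}y_k}\right\}, \tag{9}$$

where

$$N_k=\|g_{k+1}\|^2-\frac{\|g_{k+1}\|}{\|g_k\|}|g_{k+1}^{\mathrm T}g_k|\ge0.$$

### 4.1 Failure of Convergence of the MMDL Method

Theorem 4.1 of [8] asserts (7) for this method when $S$ is bounded and $g$ is Lipschitz continuous near $S$. Its proof discards the last term of (9), whose contribution can be large and positive. The next result shows that the assertion itself is false. A failure of a similar kind is known for Newton's method [20].

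**Theorem 4.1** *For all $0<\sigma<1/2$, $0<\rho<1$ and $\mu>1$, there are a convex function $f\in C^2(\mathbb R^2)$ with bounded level sets and a point $x_0$ for which the MMDL iteration is well defined and $\|g_k\|\ge1$ for all $k$.*

*Proof* Choose an integer $m\ge1$ with $q:=\rho^m<1-\rho$. Since $q\le\rho$, we have $q<1/2$. Put

$$\tau_k=q^{3k},\qquad p_k=\prod_{j\ge k}(1+q^2\tau_j^2),\qquad u_k=\sum_{0\le j<k}\tau_jp_j.$$

Then $p_k$ decreases to $1$, $u_k$ increases to a finite limit $u_*$, and

$$p_k-p_{k+1}=q^2\tau_k^2p_{k+1},\qquad p_{k+1}\ge\tfrac45p_k. \tag{10}$$

Write $r_+=\max\{r,0\}$. Define $\varphi$ by $\varphi(0)=0$, $\varphi'(0)=-p_0$ and the following second derivative. On $[u_k,u_{k+1}]$, let $\varphi''$ be the symmetric tent function that vanishes at the endpoints and has integral $p_k-p_{k+1}$. Elsewhere, let $\varphi''(u)=(u-u_*)_+$. The heights of the tents are at most $2q^2\tau_k\to0$, so $\varphi$ is convex and $C^2$. Moreover, $\varphi'(u_k)=-p_k$, $\varphi'\ge-p_0$, and $\varphi(u)\to\infty$ as $|u|\to\infty$.

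With positive constants $M$ and $v_*$ to be chosen, let

$$f(u,v)=\varphi(u)+\tfrac13(-v)_+^3+M(v-v_*)_+^3,\qquad x_0=(0,-1).$$

This function is convex and $C^2$, and its level sets are bounded.

We have $d_0=(p_0,1)$. The unit step decreases $f$ by at least $p_0p_1+1/3\ge(p_0^2+1)/2$, so it is accepted. Hence $x_1=(u_1,0)$ and $g_1=(-p_1,0)$. Since $d_0^{\mathrm T}y_0>0$ and $g_1^{\mathrm T}s_0<0$, the number $b=\beta_1^{MMDL}$ is positive. It does not depend on $M$ or $v_*$, and $d_1=(p_1,b)$. Now set

$$\eta=1-\frac{\rho}{1-q}>0,\qquad v_*=\frac{bq^3}{1-q},\qquad M=\frac{p_0^2}{(\eta bq^2)^3},$$

and, for $k\ge1$,

$$w_k=bq^{2-2k},\qquad v_k=v_*-\frac{\tau_kw_k}{1-q}.$$

Thus $v_1=0$ and $v_{k+1}=v_k+\tau_kw_k<v_*$.

We show by induction that $x_k=(u_k,v_k)$ and $d_k=(p_k,w_k)$ for $k\ge1$. The case $k=1$ has been checked. If the claim holds for $k$, then $g_k=(-p_k,0)$ and $\gamma_k=p_k^2$. For $t\ge\tau_k/\rho$ we have $v_k+tw_k-v_*\ge\eta tw_k$, whence

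$$f(x_k+td_k)-f(x_k)\ge t\big(-p_0^2+M\eta^3\tau_k^2w_k^3\big)=0.$$

All these trial steps are rejected. The trial step $\tau_k=\rho^{3mk}$ leads to $(u_{k+1},v_{k+1})$ and decreases $f$ by at least $\tau_kp_kp_{k+1}\ge\sigma\tau_k\gamma_k$. Hence $t_k=\tau_k$.

The gradients $g_k$ and $g_{k+1}$ are parallel, so $N_k=0$. Also $d_k^{\mathrm T}y_k=p_k(p_k-p_{k+1})>0$. By (9) and (10),

$$\beta_{k+1}^{MMDL}=\frac{\tau_k^2p_{k+1}}{p_k-p_{k+1}}=q^{-2}.$$

Therefore $d_{k+1}=(p_{k+1},w_{k+1})$, which completes the induction. In particular, $\|g_k\|\ge p_k\ge1$ for all $k$. □

The gradient of a $C^2$ function is Lipschitz continuous on every ball, so this example satisfies the hypotheses of [8, Theorem 4.1].

## 5 The Hybrid BFGS Conjugate Gradient Method

The *H-BFGS-CG*1 method [8, Algorithm 4] uses (1), Algorithm 1, $B_0=I$, $d_0=-g_0$ and

$$B_{k+1}=B_k-\frac{B_ks_ks_k^{\mathrm T}B_k}{s_k^{\mathrm T}B_ks_k}+\frac{y_ky_k^{\mathrm T}}{s_k^{\mathrm T}y_k}, \tag{11}$$

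$$d_{k+1}=-B_{k+1}g_{k+1}+\mathfrak D\big(\beta_{k+1}^{LSCD},g_{k+1},d_k\big).$$

### 5.1 Convergence of the H-BFGS-CG1 Method

**Assumption 5.1** *The function $f$ is $C^2$, the set $S$ is convex, and $c_1I\preceq\nabla^2f\preceq c_2I$ on $S$, where $0<c_1\le c_2$.*

Theorem 5.2 of [8] additionally assumes the hypotheses of a theorem of Byrd and Nocedal [21], which make $\{B_k\}$ bounded. They are not needed. The proof below is of the classical type. It combines (6) with an estimate of Polak and Ribière [3] and a linear bound for $B_k$ as in Powell [22].

**Theorem 5.1** *Under Assumption 5.1, the H-BFGS-CG1 method satisfies $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof* For $x,x'\in S$, Taylor's formula gives

$$f(x')\ge f(x)+g(x)^{\mathrm T}(x'-x)+\tfrac{c_1}2\|x'-x\|^2. \tag{12}$$

Taking $x=x_0$ shows that $S$ is bounded, so Assumption 3.1 holds. Also, $g$ is $c_2$-Lipschitz on $S$.

Suppose that $B_k$ is positive definite. Then $\gamma_k\ge\|g_k\|^2$, because $\gamma_0=\|g_0\|^2$ and $\gamma_k=\|g_k\|^2+g_k^{\mathrm T}B_kg_k$ for $k\ge1$. Hence $x_{k+1}\in S$. Averaging the Hessian over the step gives $s_k^{\mathrm T}y_k>0$ and $\|y_k\|^2\le c_2s_k^{\mathrm T}y_k$. The first two terms on the right of (11) form a positive semidefinite matrix with kernel $\mathbb Rs_k$, and the third is positive on that kernel. Thus $0\prec B_{k+1}\preceq B_k+c_2I$. By induction, the method is well defined and $\|B_k\|\le1+c_2k$.

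Applying (12) with $x=x_k$ and $x'=x_{k+1}$ gives $a_k\|s_k\|\le2/c_1$. By (4),

$$\beta_{k+1}^{LSCD}\|d_k\|\le a_k\|y_k\|\|g_{k+1}\|\le\frac{2c_2}{c_1}\|g_{k+1}\|.$$

Together with $\|B_kg_k\|^2\le\|B_k\|\gamma_k$ and $\gamma_k\ge\|g_k\|^2$, this yields

$$a_k\|g_k\|\le\sqrt{1+c_2k}+1+2c_2/c_1.$$

Suppose that $\|g_k\|\ge c>0$ for all $k$. Then $a_k^2=O(k)$. Since $\sigma c^2t_k\le\Delta_k\to0$, we have $t_k<1$ for all large $k$. The derivation of (6) applies to each such $k$, and with (2) it gives

$$1-\sigma\le\frac{c_2a_k\|s_k\|}{\rho}\le\frac{c_2a_k^2\Delta_k}{\sigma\rho}.$$

Hence $\sum\Delta_k=\infty$, although $f$ is bounded below. This proves (7).

Finally, let $x^*$ be a minimizer of $f$. By (12),

$$\tfrac{c_1}2\|x_k-x^*\|^2\le f(x_k)-f(x^*)\le\frac{\|g_k\|^2}{2c_1}.$$

The middle term is decreasing, so it tends to zero by (7). Thus $x_k\to x^*$ and $g_k\to0$. □

## 6 Conclusions

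For a continuously differentiable objective with a bounded initial level set, the *MLSCD* method with backtracking satisfies $\liminf\|g_k\|=0$. The proof needs only the standard backtracking argument and the monotonicity of $a_k+Kf(x_k)$. Each half of the hybrid parameter has one task: the *LS* half allows a large $a_k$ to grow only after a long step, and the *CD* half limits that growth. The proof therefore covers the direction (3) with any parameter satisfying (4), but it does not cover the pure *FR* parameter of [9]. Of the other two convergence statements in [8], the one for *MMDL* is false as stated, and the one for *H-BFGS-CG*1 holds under Assumption 5.1 alone.
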